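# A SHORT PROOF OF COVERAGE FOR BOOTSTRAP-ZOOM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bootstrap-Zoom reports a confidence interval for the population risk of the checkpoint with the smallest validation loss. One sample determines the checkpoint, the scales, the gap discounts and the bootstrap tail, and the existing coverage proof handles this dependence through nine lemmas and two intermediate theorems. We prove the same theorem with two lemmas and the same four published inequalities. A deterministic argument shows that the interval covers whenever the bootstrap leaves one particular rectangle often enough. The probability of leaving that rectangle is an approximately valid p-value. The argument treats the exact bootstrap tail, finitely many draws, the grid and both variance floors together. It gives a finite-sample bound with explicit dependence on the smallest population standard deviation, and this bound does not count abstention as success.

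## 1 INTRODUCTION

The checkpoint that wins on a validation set owes part of its win to noise, so an interval for its risk has to account for the selection. The *zoom correction* of Zrnic & Fithian (2025) does this by giving less weight to candidates that trail the winner by a large gap. It requires a known bound on the joint tail of the estimation errors.

*Bootstrap-Zoom* (B-Zoom) estimates that tail from the validation losses themselves. It was introduced by Anonymous (2026), which we cite as BZ. With $m$ validation examples, the main theorem of BZ bounds the shortfall from nominal coverage by $O(m^{-1/4})$ up to logarithms. The number of checkpoints may grow with $m$, and the number of bootstrap draws may stay fixed.

The proof in BZ builds a confidence set for the whole risk vector and projects it onto the selected coordinate. It then compares the random radius of that set with a population radius. Estimated scales, the grid, finitely many draws and the zero variance floor each need a further argument. Our proof uses neither the joint confidence set nor a population radius. Its contributions are as follows.

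- We reduce coverage to one p-value. Three linear inequalities show that a single rectangle, built from the realized errors, controls the test at every candidate value near the selected risk (Lemma 4). This settles selection, discounts and the grid at once.
- We absorb the estimated scales by dividing the bootstrap vector by a constant slightly above one. The result is still Gaussian, so the Gaussian comparison that the bootstrap needs anyway also pays for the scales (Lemma 3).
- We obtain a finite-sample bound that is uniform in the error level, the number of draws and the floor (Theorem 2). The theorem of BZ follows by conditioning on training.

## 2 SETUP AND METHOD

This section restates the procedure of BZ. Absolute values, maxima ($\vee$) and inequalities act on vectors coordinate by coordinate, and a scalar stands for a constant vector. In particular, $|x|<w$ means $|x_k|<w_k$ for every $k$.

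### 2.1 THE TARGET

The training information $\mathcal G_{\rm tr}$ determines $K$ checkpoints. Entry $L_{jk}$ of the $m\times K$ *loss matrix* is the loss of checkpoint $k$ on validation example $j$. Given $\mathcal G_{\rm tr}$, the rows are i.i.d. in $[0,M]^K$ for a fixed $M$, and column $k$ has mean $\mu_k$ and standard deviation $\sigma_k$. Put

$$\hat\mu_k=\frac1m\sum_jL_{jk},\qquad \hat\sigma_k^2=\frac1m\sum_j(L_{jk}-\hat\mu_k)^2,\qquad \hat k=\min\arg\min_k\hat\mu_k .$$

The target is the *selected risk* $\mu_{\hat k}$, at error level $\alpha\in(0,1)$.

Let $Z$ be the set of constant columns and $P$ its complement. B-Zoom *abstains* if $\hat k\in Z$. Otherwise each $k\in P$ receives the scale $s_k=\hat\sigma_k\vee\sigma_{\min}$, where $\sigma_{\min}\ge0$ is the *floor*.

### 2.2 THE BOOTSTRAP TAIL AND ITS RADII

Take i.i.d. $N(0,1)$ multipliers $e_1,\dots,e_m$, independent of $(L,\mathcal G_{\rm tr})$, and write $\mathbb P_e$ for probability over them alone. Define

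$$T_k^*=\frac{1}{\sqrt m\,s_k}\sum_je_j(L_{jk}-\hat\mu_k)\quad(k\in P),\qquad \hat S(v)=1-\mathbb P_e(|T^*|\le v).$$

For a vector of discounts $y\in[0,\infty)^P$, the *exact-tail radius* is

$$\psi(y)=\inf\{r\ge0:\hat S(r\vee y)\le\alpha\}.$$

The *$B$-draw radius* $\psi_B(y)$ uses $B\ge\lceil1/\alpha\rceil-1$ independent multiplier vectors, the same ones for every $y$. Draw $b$ yields values $T^*_{bk}$ and the *masked maximum* $\max_{k\in P}|T^*_{bk}|\mathbf 1\{|T^*_{bk}|>y_k\}$. Then $\psi_B(y)$ is the $\lceil(1-\alpha)(B+1)\rceil$th smallest of these $B$ numbers. Equivalently, it is the $n$th largest, where

$$n=\lfloor\alpha(B+1)\rfloor\in\{1,\dots,B\}.$$

We write $\Psi$ for whichever of $\psi$ and $\psi_B$ is in use.

### 2.3 THE REPORTED INTERVAL

For a candidate value $t$ and a *reference* $i\in P$, the *gap discounts* are

$$g_k^{(i)}(t)=\frac{\sqrt m\,(\hat\mu_k-t)_+}{2s_k+s_i}\quad(k\in P\setminus\{\hat k,i\}),\qquad g^{(i)}_{\hat k}(t)=g^{(i)}_i(t)=0 .$$

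The plausible references form the set

$$W(t)=\{i\in P:\sqrt m\,(\hat\mu_i-t)\le\Psi(0)s_i\}\cup\{\hat k\},$$

and $t$ is *accepted* when

$$\sqrt m\,|\hat\mu_{\hat k}-t|\le s_{\hat k}\max_{i\in W(t)}\Psi\big(g^{(i)}(t)\big).\tag{1}$$

The candidate values come from a finite grid, which may depend measurably on the losses and the draws. We call it an *$h$-grid* if, on every realization, consecutive points are at most $h$ apart and its convex hull contains the *search interval* $[\hat\mu_{\hat k}\pm\Psi(0)s_{\hat k}/\sqrt m]$. B-Zoom reports the convex hull $I_m$ of the accepted grid points, which is empty if there are none.

## 3 COVERAGE GUARANTEE

Let $K_{\max}(m)$ and $h(m,k)$ be deterministic, and write

$$\Lambda_{\max}=\log(K_{\max}(m)\vee m),\qquad q_{\max}=\Lambda_{\max}^5/m,\qquad C_k=\sqrt{2\log(2k)}+2 .$$

**Theorem 1** (Coverage of B-Zoom; BZ, Theorem 1)**.** *Fix $\xi\in(0,1/2]$, $\alpha\in(0,1)$ and $B\ge\lceil1/\alpha\rceil-1$, and put $a=\xi M/2$. Assume that $2\le K\le K_{\max}(m)$ and $\min_k\sigma_k\ge\xi M$ almost surely, and that $q_{\max}\to0$. Run B-Zoom with either radius, with floor $0$ or $a$, on an $h(m,K)$-grid such that*

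$$\sup_{2\le k\le K_{\max}(m)}\frac{C_k\sqrt m\,h(m,k)}{a}=o\big(q_{\max}^{1/4}\big).\tag{2}$$

*Once $m$ exceeds a threshold determined by $\xi,\alpha,K_{\max}$ and $h$, almost surely*

$$\mathbb P\big(\{\hat k\in Z\}\cup\{\hat k\notin Z,\ \mu_{\hat k}\in I_m\}\mid\mathcal G_{\rm tr}\big)\ge1-\alpha-O_\xi\big(\Lambda_{\max}^{5/4}m^{-1/4}\big).$$

*The implied constant depends on $\xi$ alone, and the same bound holds unconditionally.*

We deduce Theorem 1 from a bound for one fixed law of the rows.

**Theorem 2** (Finite-sample coverage)**.** *Let $K\ge2$, $m\ge3$ and $\Lambda=\log(K\vee m)$. Let the rows be i.i.d. in $[0,M]^K$ with $\min_k\sigma_k\ge\xi M$ for some $\xi\in(0,1/2]$, and put $a=\xi M/2$. For every $\alpha\in(0,1)$, either radius, every floor in $[0,\xi M]$ and every $h$-grid,*

$$\mathbb P\big(\hat k\notin Z,\ \mu_{\hat k}\in I_m\big)\ge1-\alpha-\frac C\xi\Big(\frac{\Lambda^5}{m}\Big)^{1/4}-\frac{C_K\sqrt m\,h}{a},$$

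*where $C$ is an absolute constant.*

**How the proof reduces to one p-value.** Fix a checkpoint $i$ of smallest population risk. Using population standard deviations only, define

$$d_k=\frac{\sqrt m\,(\hat\mu_k-\mu_k)}{\sigma_k},\qquad c_k=\frac{\sqrt m\,(\mu_k-\mu_i)}{\sigma_k+\sigma_i},\qquad U=\max\{|d_k|:|d_k|\ge c_k\}.\tag{3}$$

The vector $c\ge0$ is not random, and the maximum includes $k=i$ because $c_i=0$. The errors $d$ lie in the centered rectangle with half-widths $U\vee c$. We enlarge these half-widths to

$$v=\lambda(U\vee c)+\gamma,\tag{4}$$

where a factor $\lambda$ slightly above one allows for the estimated scales and $\gamma=\sqrt m\,h/a$ allows for the grid. The proof has three parts.

1. With probability at least $1-1/m$, the bootstrap tail at $\lambda w+\gamma$ is at least the true tail of $d$ at $w$, up to a small error, for all $w$ at once (Lemma 3).
2. On that event B-Zoom covers if $\hat S(v)>\alpha$. With $B$ draws, it covers if at least $n$ draws leave the rectangle with half-widths $v$ (Lemma 4).
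3. By the first part, $\hat S(v)$ is nearly bounded below by the exact p-value of the scalar $U$, so it is rarely small (Appendix A.4).

BZ point out that a central limit theorem over fixed rectangles cannot be applied to a rectangle chosen by the sample. Here it is applied only to the nonrandom rectangles with half-widths $u\vee c$, where it bounds the survival function of $U$. The random value $U$ is inserted into that function afterwards.

**Scope of Theorem 2.** The error terms do not involve $\alpha$, $B$ or the floor, and abstention counts as a miss. The bound also permits $\xi$ to shrink with $m$. The choice $\xi=(\Lambda^5/m)^{1/8}$ with floor $\xi M$ recovers the rate in Remark 14 of BZ under the grid condition stated there.

## 4 RELATED WORK AND DISCUSSION

The nested rectangles $u\vee c$ and the masked maximum come from Zrnic & Fithian (2025), who assume a known tail bound. Our $U$ is the variance-adaptive form of their statistic, with a weak inequality in the mask. Shi & Barber (2026) give a different gap-based interval for Gaussian observations with known variance bounds. Neither guarantee covers a tail estimated from the selecting sample.

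The only earlier proof of Theorem 1 that we know is in Appendix B of BZ, and we keep several of its ideas. The concentration and Gaussian comparison in Lemma 3 follow their Appendix B.2. Step 1 of Lemma 4 is a version of their Lemma 9. Inequality (11) adapts the computation by which their Appendix B.4 derives the discounts. We prove each of these steps below. Table 1 lists the parts of their argument that are no longer needed.

Table 1: What replaces each part of the original proof. Numbers in the left column refer to BZ.

| Part of the proof in BZ | Replacement |
|---|---|
| Joint confidence set, worst-case risk vector, projection and grid margin (Lemmas 7, 8 and 11, Theorem 10) | Inequalities (9)–(11) |
| Bound on multiplicative shells (Lemma 6) | Dividing $T^*$ by $\lambda$ |
| Attained radii and a training-measurable population radius (Lemmas 4 and 5, Steps 4–7 of Theorem 13) | The p-value bound (12) |
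| Radius condition and a second pass over all error levels (Steps 2 and 10–12 of Theorem 13) | None, since (12) holds at every level |
| Auxiliary procedure and coupling for the zero floor (Appendix B.8) | None, since Lemma 3 allows that floor |

Transforming a statistic by its bootstrap distribution is the prepivoting of Beran (1987). Romano & Shaikh (2012) derive coverage from one-sided comparisons of distribution functions. Handling finitely many draws by averaging over the level goes back at least to Hall (1986), and BZ use this device in their Lemma 12. Paul & Kuchibhotla (2026) give general finite-sample bounds of the same kind. What we add is the rectangle (4), which makes these standard arguments apply directly to B-Zoom, and the rescaling that removes the shell bound.

**Discussion.** The exponent $1/4$ is inherited from the two approximation results of Chernozhukov et al. (2022). Sharper Gaussian approximations that allow singular covariances have since appeared (Chernozhukov et al., 2026; Lopes & Masini, 2026), and we do not claim that the rate is optimal. We use the same published inputs as BZ, so the shorter proof owes nothing to a stronger citation.

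## REFERENCES

Anonymous. Bootstrap-Zoom: Inference after checkpoint selection, 2026. Under review at ICLR 2027.

Rudolf Beran. Prepivoting to reduce level error of confidence sets. *Biometrika*, 74(3):457–468, 1987.

Victor Chernozhukov, Denis Chetverikov, and Kengo Kato. Detailed proof of Nazarov's inequality, 2017. arXiv:1711.10696.

Victor Chernozhukov, Denis Chetverikov, Kengo Kato, and Yuta Koike. Improved central limit theorem and bootstrap approximations in high dimensions. *The Annals of Statistics*, 50(5):2562–2586, 2022.

Victor Chernozhukov, Denis Chetverikov, Kengo Kato, and Yuta Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions, 2026. arXiv:2611.21474.

Peter Hall. On the number of bootstrap simulations required to construct a confidence interval. *The Annals of Statistics*, 14(4):1453–1462, 1986.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

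Miles E. Lopes and Ricardo Masini. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance, 2026. arXiv:2611.17923.

Manit Paul and Arun Kumar Kuchibhotla. On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more, 2026. arXiv:2604.15229.

Joseph P. Romano and Azeem M. Shaikh. On the uniform asymptotic validity of subsampling and the bootstrap. *The Annals of Statistics*, 40(6):2798–2822, 2012.

Kaining Shi and Rina Foygel Barber. Adapting to effective multiplicity in the winner's curse problem, 2026. arXiv:2612.38403.

Tijana Zrnic and William Fithian. A flexible defense against the winner's curse. *The Annals of Statistics*, 53(6):2516–2535, 2025.

## A PROOFS

Appendix A.1 states the four results that we take from the literature. Appendices A.2 and A.3 prove the two lemmas, and Appendices A.4 and A.5 prove the two theorems.

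### A.1 NOTATION AND CITED INEQUALITIES

Until Appendix A.5 we work under the hypotheses of Theorem 2. Put

$$\varepsilon=\frac1\xi\Big(\frac{\Lambda^5}m\Big)^{1/4},\qquad \tau=\sqrt{\frac{10\Lambda}{m}},\qquad \rho=\frac{2\tau}{\xi^2},\qquad \gamma=\frac{\sqrt m\,h}{a}.$$

Since $\Lambda>1$, we have $\varepsilon\ge1/m$ and $\varepsilon^2\ge\rho/(2\sqrt{10})$. If $\rho>1/2$, then $\varepsilon>1/4$, and Theorem 2 is trivial for $C\ge4$. We therefore assume $\rho\le1/2$ and set

$$\lambda=(1-\rho)^{-1/2}\in[1,\sqrt2].$$

Let $i,d,c,U,v$ be as in (3) and (4). The definition of $U$ gives

$$|d|\le U\vee c,\qquad\quad \{U<u\}=\{|d|<u\vee c\}\quad\text{for every }u\ge0.\tag{5}$$

In the following statements, $Y\sim N(0,R)$ in $\mathbb R^K$, where $R$ has unit diagonal and may be singular. The vector $w\in[0,\infty)^K$ is arbitrary, and $C_0$ is an absolute constant.

**(H) Hoeffding's inequality** (Hoeffding, 1963, Theorem 2). An average of $m$ i.i.d. variables in $[-1,1]$ differs from its mean by more than $\tau$ with probability at most $2e^{-m\tau^2/2}$.

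**(G) Gaussian comparison** (Chernozhukov et al., 2022, Proposition 2.1). If $Y'$ is a centered Gaussian vector whose covariance is within $\Delta$ of $R$ in every entry, then

$$\big|\mathbb P(|Y'|\le w)-\mathbb P(|Y|\le w)\big|\le C_0\sqrt\Delta\,\log(2K).$$

**(N) Nazarov's inequality** (Chernozhukov et al., 2017, Theorem 1). For every $x\ge0$,

$$\mathbb P(|Y|\le w+x)\le\mathbb P(|Y|<w)+C_Kx .$$

**(CLT) Central limit theorem** (Chernozhukov et al., 2022, Theorem 2.1). If $X_1,\dots,X_m$ are i.i.d. centered vectors with covariance $R$ and entries $|X_{jk}|\le D$, then

$$\Big|\mathbb P\Big(\Big|m^{-1/2}\sum_jX_j\Big|<w\Big)-\mathbb P(|Y|<w)\Big|\le C_0\Big(\frac{D^2\log^5(Km)}m\Big)^{1/4}.$$

Statements (G) and (N) are the published orthant bounds applied to the stacked vectors $(Y,-Y)$ and $(Y',-Y')$ in $\mathbb R^{2K}$. The strict inequality in (N) is allowed because each $Y_k$ has a density. The conditions of (CLT) hold with the published parameters $b_1=b_2=1$ and $B_n=D/\log2\ge1$, since $\mathbb E\exp(|X_{jk}|/B_n)\le2$, $\mathbb EX_{jk}^2=1$ and $\mathbb EX_{jk}^4\le D^2\le B_n^2$. That bound passes from closed to open rectangles by increasing limits.

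### A.2 COMPARISON OF THE TWO TAILS

**Lemma 3** (Tail comparison)**.** *There is an event $\Omega$, determined by $L$ and of probability at least $1-1/m$, on which*

$$Z=\emptyset,\qquad s_k\ge\sigma_k/\lambda\ge a\quad\text{for every }k,\tag{6}$$

*and*

$$\mathbb P_e\big(|T^*|\le\lambda w+\gamma\big)\le\mathbb P(|d|<w)+\eta\quad\text{for every }w\in[0,\infty)^K.\tag{7}$$

*Here $\eta=C'\varepsilon+C_K\gamma$ with an absolute constant $C'$.*

*Proof. Step 1. The sample covariance concentrates.* Put $X_{jk}=(L_{jk}-\mu_k)/\sigma_k$. The rows $X_j$ are i.i.d. and centered, and their covariance $R$ has unit diagonal. Also $|X_{jk}|\le1/\xi$ and $d=m^{-1/2}\sum_jX_j$.

Let $\Omega$ be the event that, for all $k$ and $l$, the averages over $j$ of $\xi X_{jk}$ and of $\xi^2X_{jk}X_{jl}$ are within $\tau$ of their means. By (H) and $2(K+K^2)\le K^4$,

$$\mathbb P(\Omega^c)\le2(K+K^2)e^{-5\Lambda}\le1/m .$$

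Write $\bar X_k$ for the column means and $\hat\Gamma_{kl}=m^{-1}\sum_jX_{jk}X_{jl}-\bar X_k\bar X_l$. On $\Omega$,

$$|\hat\Gamma_{kl}-R_{kl}|\le\frac{\tau}{\xi^2}+\frac\tau\xi\cdot\frac1\xi=\rho .$$

*Step 2. On $\Omega$, (6) holds and the covariance of $T^*/\lambda$ is within $3\rho$ of $R$.* The ratio $\hat\sigma_k^2/\sigma_k^2=\hat\Gamma_{kk}$ lies in $[1-\rho,1+\rho]$, so no column is constant. The floor is at most $\sigma_k$, so $\hat\sigma_k\le s_k\le\hat\sigma_k\vee\sigma_k$. Hence

$$\theta_{kl}:=\frac{s_ks_l}{\sigma_k\sigma_l}\in[1-\rho,1+\rho].$$

Taking $l=k$ gives $s_k\ge\sigma_k/\lambda\ge\xi M/\sqrt2\ge a$, which proves (6).

Given $L$, the vector $T^*$ is centered Gaussian with covariance $\hat R_{kl}=\hat\Gamma_{kl}/\theta_{kl}$. Its variances $\hat\sigma_k^2/s_k^2$ are at most one, so $|\hat R_{kl}|\le1$. The covariance of $T^*/\lambda$ is $(1-\rho)\hat R$, and

$$|(1-\rho)\hat R_{kl}-R_{kl}|\le|1-\rho-\theta_{kl}|\,|\hat R_{kl}|+|\hat\Gamma_{kl}-R_{kl}|\le3\rho .$$

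*Step 3. On $\Omega$, (7) holds.* Let $Y\sim N(0,R)$. Using $\lambda\ge1$ and then (G), (N) and (CLT) in turn,

$$\begin{aligned}
\mathbb P_e(|T^*|\le\lambda w+\gamma)&\le\mathbb P_e(|T^*/\lambda|\le w+\gamma)\\
&\le\mathbb P(|Y|\le w+\gamma)+\delta_1\\
&\le\mathbb P(|Y|<w)+\delta_1+C_K\gamma\\
&\le\mathbb P(|d|<w)+\delta_1+C_K\gamma+\delta_2,
\end{aligned}$$

where $\delta_1=C_0\sqrt{3\rho}\log(2K)$ and $\delta_2=C_0(\xi^{-2}\log^5(Km)/m)^{1/4}$. Both logarithms are at most $2\Lambda$, and $\xi^{-1/2}\le\xi^{-1}$. Therefore $\delta_1+\delta_2\le C'\varepsilon$. □

### A.3 A SUFFICIENT CONDITION FOR COVERAGE

Let $N$ be the number of draws $b\le B$ such that $|T^*_{bk}|>v_k$ for some $k$. The next lemma is deterministic.

**Lemma 4** (One rectangle suffices)**.** *Consider a realization satisfying (6). Suppose that $\hat S(v)>\alpha$ if $\Psi=\psi$, or that $N\ge n$ if $\Psi=\psi_B$. Then $\mu_{\hat k}\in I_m$.*

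*Proof.* Put $r=\lambda U+\gamma$, so that $r\le v_k$ for every $k$. By (3),

$$\sqrt m\,(\hat\mu_k-\mu_i)=c_k(\sigma_k+\sigma_i)+d_k\sigma_k .\tag{8}$$

*Step 1. Both $|d_i|$ and $|d_{\hat k}|$ are at most $U$.* For $i$ this follows from the definition of $U$, and so it does for $\hat k$ when $|d_{\hat k}|\ge c_{\hat k}$. If instead $|d_{\hat k}|<c_{\hat k}$, then (8) and $\hat\mu_{\hat k}\le\hat\mu_i$ give

$$c_{\hat k}\sigma_i<\sqrt m\,(\hat\mu_{\hat k}-\mu_i)\le\sqrt m\,(\hat\mu_i-\mu_i)\le U\sigma_i .$$

In that case $|d_{\hat k}|<c_{\hat k}<U$.

*Step 2. If $0\le y\le v$, then $\Psi(y)\ge r$.* For the exact tail, every $r'\in[0,r]$ has $r'\vee y\le v$. Hence $\hat S(r'\vee y)\ge\hat S(v)>\alpha$, and $\psi(y)\ge r$. With $B$ draws, an entry $|T^*_{bk}|>v_k$ exceeds both $y_k$ and $r$. At least $n$ masked maxima therefore exceed $r$, and so does the $n$th largest, which is $\psi_B(y)$.

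*Step 3. Every $t$ with $|t-\mu_{\hat k}|\le h$ lies in the search interval and is accepted.* Such a value has $t\ge\mu_i-h$, and $\sqrt m\,h=\gamma a$. Thus

$$\sqrt m\,|\hat\mu_{\hat k}-t|\le U\sigma_{\hat k}+\gamma a\le r\,s_{\hat k},\tag{9}$$

$$\sqrt m\,(\hat\mu_i-t)\le U\sigma_i+\gamma a\le r\,s_i,\tag{10}$$

$$\sqrt m\,(\hat\mu_k-t)\le(U\vee c_k)(2\sigma_k+\sigma_i)+\gamma a\le v_k(2s_k+s_i)\quad\text{for every }k.\tag{11}$$

The left inequalities in (9) and (10) use Step 1, and the one in (11) uses (8) and (5). All three right inequalities use (6).

Step 2 gives $\Psi(0)\ge r$. So (9) places $t$ in the search interval, and (10) places $i$ in $W(t)$. By (11) we have $0\le g^{(i)}(t)\le v$, so Step 2 also gives $\Psi(g^{(i)}(t))\ge r$. Now (9) implies the acceptance condition (1).

*Step 4. The reported interval contains $\mu_{\hat k}$.* By Step 3, $\mu_{\hat k}$ is in the search interval and hence in the convex hull of the grid. There are therefore grid points $t'\le\mu_{\hat k}\le t''$ with $t''-t'\le h$. Step 3 shows that both are accepted, so $\mu_{\hat k}\in[t',t'']\subseteq I_m$. □

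### A.4 PROOF OF THEOREM 2

*Proof.* On the event $\Omega$ of Lemma 3, B-Zoom does not abstain and Lemma 4 applies. On $\Omega$ put $\hat p=\hat S(v)$, which is a function of $L$ alone.

*Step 1. The quantity $\hat p$ is an approximately valid p-value.* Let $H(u)=\mathbb P(U\ge u)$, a nonrandom and non-increasing function. For every $x\ge0$ we have $\mathbb P(H(U)\le x)\le x$. Indeed, the set $\{u:H(u)\le x\}$ is either empty or an increasing union of half-lines $[u_j,\infty)$ with $\mathbb P(U\ge u_j)\le x$.

Take complements in (7) at $w=u\vee c$ and use (5). On $\Omega$, this gives

$$\hat S\big(\lambda(u\vee c)+\gamma\big)\ge H(u)-\eta\qquad\text{for all }u\ge0\text{ simultaneously}.$$

Evaluating both sides at $u=U$ yields $\hat p\ge H(U)-\eta$ on $\Omega$. Consequently

$$\mathbb P\big(\Omega\cap\{\hat p\le x\}\big)\le\mathbb P\big(H(U)\le x+\eta\big)\le x+\eta\qquad\text{for every }x\ge0 .\tag{12}$$

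*Step 2. The probability that $\Omega$ occurs and the interval misses is at most $\alpha+\eta$.* For the exact tail, this is Lemma 4 together with (12) at $x=\alpha$.

With $B$ draws, Lemma 4 shows that a miss on $\Omega$ requires $N<n$. Given $L$, on $\Omega$, the count $N$ is $\mathrm{Binomial}(B,\hat p)$. Take $B$ i.i.d. uniform variables on $[0,1]$, independent of $L$, and let $\pi$ be the $n$th smallest, so that $\mathbb E\pi=n/(B+1)\le\alpha$. The number of these variables below $\hat p$ has the same conditional law as $N$, and it is less than $n$ exactly when $\hat p\le\pi$. Applying (12) conditionally on $\pi$ gives

$$\mathbb P\big(\Omega\cap\{N<n\}\big)=\mathbb P\big(\Omega\cap\{\hat p\le\pi\}\big)\le\mathbb E\pi+\eta\le\alpha+\eta .$$

*Step 3. Conclusion.* Since $\mathbb P(\Omega^c)\le1/m\le\varepsilon$, B-Zoom abstains or misses with probability at most $\alpha+(C'+1)\varepsilon+C_K\gamma$. Together with the trivial case in Appendix A.1, this proves the theorem with $C=\max\{4,C'+1\}$. □

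### A.5 PROOF OF THEOREM 1

*Proof.* Condition on $\mathcal G_{\rm tr}$. For almost every training outcome, $K$ is fixed, the rows are i.i.d. with $\min_k\sigma_k\ge\xi M$, and the multipliers remain i.i.d. standard normal and independent of $L$. Both floors $0$ and $a$ lie in $[0,\xi M]$. For $m\ge3$, Theorem 2 therefore applies to the conditional law with $h=h(m,K)$.

We have $\Lambda\le\Lambda_{\max}$. By (2), the grid term is at most $q_{\max}^{1/4}$ once $m$ exceeds a threshold determined by $\xi$, $K_{\max}$ and $h$. For such $m$, almost surely

$$\mathbb P\big(\hat k\notin Z,\ \mu_{\hat k}\in I_m\mid\mathcal G_{\rm tr}\big)\ge1-\alpha-\Big(\frac C\xi+1\Big)\Lambda_{\max}^{5/4}m^{-1/4}.$$

Adding the event $\{\hat k\in Z\}$ can only increase the left side. The right side is deterministic, so taking expectations gives the unconditional bound. □
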